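# A size dichotomy for exact formulations of a merging node with analytic concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a flow node at which $n$ capacitated arcs merge into one arc whose capacity never binds. Every arc has an indicator variable and the concave cost $f$. For every $f$ that is real analytic on the closed range of flows, we characterize when the convex hull of this model has extended formulations of polynomial size for all capacities. Linear formulations of polynomial size exist if and only if, for some $k$, the $2^k$ values $f(w+\sum_{i\in T}c_i)$, $T\subseteq\{1,\dots,k\}$, satisfy one nontrivial multilinear equation identically in $w$ and $c$. Semidefinite formulations of polynomial size exist if and only if these values satisfy one nontrivial polynomial equation. If the condition fails, the worst-case size is $2^{n/2}$ up to polynomial factors in the linear case, and $\Omega(2^{n/4})$ in the semidefinite case. Formulations may have arbitrary real coefficients, and the lower bounds hold for almost all capacities. We give tests that decide the conditions for common cost functions, and we extend the classification to trees of merging nodes.

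**Mathematics Subject Classification** 90C11 · 90C26 · 90C22

## 1 Introduction

Global optimization solvers depend on convex relaxations that are both strong and small. For models with indicator variables and concave costs, the usual relaxation treats these two sources of nonconvexity separately. Lim, Linderoth and Luedtke [15] showed that much is gained by treating them together, and derived tilted flow cover and lot-sizing inequalities for this purpose. Their inequalities apply to every concave function, but they do not describe the convex hull in general. We ask for which functions the simultaneous convexification can be completed with a formulation of polynomial size.

We study this question for a *merging node*. Let $f:[0,1]\to\mathbb R$ be concave with $f(0)=0$, and let $u_1,\dots,u_n>0$ be capacities with $u_0:=\sum_{i=1}^n u_i\le1$. Writing $[n]=\{1,\dots,n\}$ and $\mathbb B=\{0,1\}$, define

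$$
X_f(u):=\Big\{(x,z,t)\in\mathbb R^{n+1}\times\mathbb B^{n+1}\times\mathbb R^{n+1}:\ x_0=\sum_{i\in[n]}x_i,\ \ 0\le x_i\le u_iz_i,\ \ t_i\ge f(x_i)\ \text{ for } 0\le i\le n\Big\}. \tag{1}
$$

Its convex hull is a face of the hull of the concave single node flow set of [15]. A binding outflow capacity would introduce knapsack polytopes, which need large linear formulations regardless of $f$ [18]. In (1), any difficulty comes from the interaction of $f$ with the flow equation.

An *extended formulation* of size $r$ represents a set as the projection of a set defined by linear equations together with either $r$ linear inequalities (the *linear case*) or a linear matrix inequality of order $r$ (the *semidefinite case*). See [8] for a survey. Let $\mathrm{lp}_f(n)$ and $\mathrm{sdp}_f(n)$ be the smallest sizes that suffice for $\operatorname{conv}X_f(u)$ for every $u$.

A concave function of a sum of bounded variables models economies of scale on a shared arc, and it also arises in mean-risk optimization [2,3]. In the original variables, the hull is described by polymatroid inequalities, of which there can be $n!$ [3,7,16,21]. This description has been extended to conic sets [14] and strengthened under side constraints [19,23]. Small formulations are known for particular functions. For quadratic $f$, it suffices to linearize the products of variables. Closely related polymatroids have small formulations for a linear-fractional function in queueing [5] and for an exponential function in auction theory [1]. On the other hand, some matroid polytopes need exponential size [20]. To our knowledge, no criterion separating the two behaviors has been published for a general class of cost functions.

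We give such a criterion for all concave functions that are analytic on $[0,1]$. Call a polynomial identity among the values of $f$ at the $2^k$ points $w+\sum_{i\in T}c_i$ a *cube law*. We prove that $\mathrm{lp}_f$ is polynomially bounded exactly when $f$ has a multilinear cube law, and that $\mathrm{sdp}_f$ is polynomially bounded exactly when $f$ has any cube law. In all other cases the growth is exponential. These results concern the existence of exact formulations with real coefficients. The degree of the polynomial depends on $f$, and we do not claim an efficient construction.

In Sect. 2, we recall the hull in the original variables and state the main theorem. Section 3 gives an identity for the slacks of the polymatroid inequalities. We use it in Sect. 4 to turn cube laws into formulations, and we prove the converse in Sect. 5. Section 6 treats specific functions and tree networks, and Sect. 7 lists open questions. One proof is placed in the Appendix.

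The proofs adapt the following ideas from earlier work.

- Formulations correspond to factorizations of slack matrices [11,22]. Hrubeš [13] related small formulas to small nonnegative factorizations.
- Parameter counting gives lower bounds for generic polytopes [9,17]. The counting argument that produces multilinear relations comes from algebraic complexity theory, see e.g. [4].
- Our treatment of widely different scales follows the approach of Frank and Tardos [10].
- Cube laws resemble the classical algebraic addition theorems. The condition that one vertex of a cube is determined by the others also appears in topological dynamics [12].

## 2 Motivation: the convex hull in the original variables

Fix $u$ and let $F(v):=f(u^\top v)$ for $v\in[0,1]^n$. For an ordering $\pi$ of $[n]$, let $\pi_j^-\in\mathbb B^n$ be the indicator vector of the elements that precede $j$, and let $\pi_j^+:=\pi_j^-+e_j$. These $n+1$ points form the *chain* of $\pi$. For a function $G$ on $\mathbb B^n$, put

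$$
\Delta_jG:=G(\pi_j^+)-G(\pi_j^-),\qquad L_\pi G(v):=G(0)+\sum_{j\in[n]}v_j\,\Delta_jG .
$$

Thus $L_\pi G$ is the unique affine function that agrees with $G$ on the chain. The following description is a standard consequence of [7,16].

**Proposition 1** *With $v_i:=x_i/u_i$, the set $\operatorname{conv}X_f(u)$ is described by $x_0=\sum_{i\in[n]}x_i$ and*

$$
0\le v_i\le z_i\le1,\qquad v_i\le z_0\le 1,\qquad t_i\ge f(u_i)v_i\qquad\text{for } i\in[n], \tag{2}
$$

$$
t_0\ge L_\pi F(v)\qquad\text{for all orderings }\pi. \tag{3}
$$

*Proof* Since $f$ is concave, $F$ is submodular on $\mathbb B^n$. Hence $F\ge L_\pi F$ on $\mathbb B^n$, and by concavity also on $[0,1]^n$. The inequalities (2) are clearly valid.

Conversely, let $\pi$ sort $v$ in nonincreasing order. Then $v$ is a convex combination of the chain of $\pi$. Give each chain point its smallest feasible $z$ and $t$. The same combination of these points has $z_i=v_i$, $z_0=\max_iv_i$, $t_i=f(u_i)v_i$ and $t_0=L_\pi F(v)$. Finally, the hull is closed under increasing $t$ and under increasing coordinates of $z$ up to $1$. □

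Only the family (3) is large. We record its slacks in a matrix. For any $G$, define

$$
E[G](v,\pi):=G(v)-L_\pi G(v),
$$

with rows $v\in\mathbb B^n$ and columns $\pi$. This matrix depends linearly on $G$ and has rank at most $n+2$.

A *factorization* of size $r$ of a matrix $M$ is a representation $M(v,\pi)=\langle A_v,B_\pi\rangle$. The factors are nonnegative vectors of length $r$ in the linear case, and positive semidefinite matrices of order $r$ in the semidefinite case. Given a factorization of $E[F]$, we may replace (3) by

$$
t_0-L_\pi F(v)=\rho+\langle A,B_\pi\rangle\quad\text{for all }\pi,
$$

with new variables $\rho\ge0$ and $A$ in the corresponding cone [11,22]. Indeed, this convex system implies (3), and it admits every $(v,t_0)$ with $v\in\mathbb B^n$ and $t_0\ge F(v)$. We obtain a formulation of size $r+O(n)$.

We now define the property of $f$ that controls $r$. For $w\in\mathbb R$ and $c\in\mathbb R^k$, the *cube* $(w,c)$ has the vertices $w_T:=w+\sum_{i\in T}c_i$ for $T\subseteq[k]$.

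**Definition 1** A *cube law* of order $k\ge1$ for $f$ is a nonzero real polynomial $P$ in the variables $(Y_T)_{T\subseteq[k]}$ such that $P\big((f(w_T))_T\big)=0$ for every cube with vertices in $(0,1)$. The law is *multilinear* if $P$ has degree at most one in each variable.

**Example:** The function $1-e^{-x}$ satisfies the multilinear law $(1-Y_\emptyset)(1-Y_{12})=(1-Y_1)(1-Y_2)$. The function $\sqrt x$ satisfies $Y_\emptyset^2+Y_{12}^2=Y_1^2+Y_2^2$, which is not multilinear.

We will use two observations. First, the cubes with vertices in a given interval form a convex set. By the identity theorem, an equation that holds on a nonempty open set of cubes therefore holds for all cubes in any containing interval on which $f$ is analytic.

Second, we may always assume that

$$
q(w,c):=\frac{\partial P}{\partial Y_\emptyset}\big((f(w_T))_T\big)\quad\text{is not identically zero.} \tag{4}
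$$

To see this, take a law of order $k$ of least degree, choosing among the multilinear laws if one is required. Some partial derivative of $P$ is a nonzero polynomial, and it is not a law. The substitutions $(w,c_i)\mapsto(w+c_i,-c_i)$ permute the vertices transitively, so we may move the corresponding variable to $T=\emptyset$.

**Theorem 1** *Let $f$ be concave and real analytic on the closed interval $[0,1]$, with $f(0)=0$.*

*(i) If $f$ has a multilinear cube law, then $\mathrm{lp}_f(n)=n^{O(1)}$. Otherwise $\mathrm{lp}_f(n)=\Omega(2^{n/2}/\sqrt n)$.*

*(ii) If $f$ has a cube law, then $\mathrm{sdp}_f(n)=n^{O(1)}$. Otherwise $\mathrm{sdp}_f(n)=\Omega(2^{n/4})$.*

*In all cases $\mathrm{sdp}_f(n)\le\mathrm{lp}_f(n)=O(n^22^{n/2})$.*

The theorem combines Proposition 2, Theorem 2 and Theorem 3 below.

## 3 A formula for the slack matrix

From now on, products of matrices with rows $v$ and columns $\pi$ are entrywise. Sizes of factorizations add under sums and multiply under products. They also add when the rows are partitioned and each part is factorized separately. A linear factorization gives a semidefinite one of the same size. The square of a matrix of rank $r$ has a semidefinite factorization of size $r$, because $\langle\alpha,\beta\rangle^2=\langle\alpha\alpha^\top,\beta\beta^\top\rangle$.

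For $i\ne j$, let $N_{ij}(v,\pi)$ be $1$ if the earlier of $i,j$ in $\pi$ has coordinate $0$ in $v$ and the later has coordinate $1$. Let it be $0$ otherwise. This matrix has a linear factorization of size two.

**Lemma 1** *Let $R\subseteq\mathbb B^n$, and suppose that*

$$
G(v)-G(v')=\sum_{i\in[n]}(v_i-v_i')\,H_i(v,v')\qquad\text{for all } v\in R,\ v'\in\mathbb B^n. \tag{5}
$$

*Then, on the rows $R$,*

$$
E[G]=-\sum_{i\ne j}N_{ij}\,\Delta_jH_i, \tag{6}
$$

*where the sum is over ordered pairs and $\Delta_j$ acts on the second argument of $H_i$.*

*Proof* Fix $v$ and $\pi$, and write $j\prec i$ if $j$ precedes $i$. Apply $L_\pi$ to both sides of (5) as functions of $v'$, and evaluate at $v'=v$. The left side gives $E[G](v,\pi)$.

Consider the $i$th term on the right, and write $H=H_i(v,\cdot)$. If $v_i=1$, this term agrees on the chain with the affine function

$$
(1-v_i')H(\pi_i^-)-\sum_{j\prec i}(1-v_j')\Delta_jH .
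$$

If $v_i=0$, it agrees on the chain with

$$
-v_i'H(\pi_i^+)-\sum_{j\succ i}v_j'\,\Delta_jH .
$$

In both cases the value at $v'=v$ is $-\sum_{j\ne i}N_{ij}(v,\pi)\Delta_jH$. □

We will use three solutions of (5). Square brackets after a univariate function denote divided differences. Throughout, $y(v)=a_0+a^\top v$ and $s(v)=b_0+b^\top v$ are affine functions.

**(H1)** If $G$ is smooth on $[0,1]^n$, take $H_i=\int_0^1\partial_iG(\tau v+(1-\tau)v')\,d\tau$. Then $|H_i|\le\sup|\partial_iG|$ and $|\Delta_jH_i|\le\sup|\partial_i\partial_jG|$.

**(H2)** If $G=g(y)$, take $H_i=a_i\,g[y(v),y(v')]$. Then $\Delta_jH_i=a_ia_j\,g[y(v),y(\pi_j^-),y(\pi_j^+)]$.

**(H3)** If $y=s$ on $R$ and $G=g(y)-g(s)$, take $H_i=(a_i-b_i)\,g[y(v'),s(v')]$. This satisfies (5) because $G(v)=0$ and $s(v')-y(v')=\sum_i(v_i-v_i')(a_i-b_i)$. Here $H_i$ does not depend on $v$.

**Example:** For $f(x)=x/(1+x)$ we have $-f[\xi_0,\xi_1,\xi_2]=\prod_{l=0}^2(1+\xi_l)^{-1}$. Under (H2), each matrix $-\Delta_jH_i$ is nonnegative of rank one. Hence $\mathrm{lp}_f(n)=O(n^2)$.

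**Proposition 2** *For every concave $f$, $\mathrm{lp}_f(n)=O(n^22^{n/2})$.*

*Proof* Changing one coordinate at a time gives (5) for $F$ with

$$
H_i=F(v'_1,\dots,v'_{i-1},1,v_{i+1},\dots,v_n)-F(v'_1,\dots,v'_{i-1},0,v_{i+1},\dots,v_n).
$$

By submodularity, $-\Delta_jH_i$ is nonnegative. It has at most $2^{n-i}$ distinct rows and at most $2^{i-1}$ distinct columns. It therefore has a linear factorization of size at most $2^{n/2}$, and (6) completes the proof. □

For polynomial bounds we use the following notation, in either the linear or the semidefinite case. We write $A\preceq B$ if $B-A$ has a factorization of size $n^{O(1)}$, and $|A|\preceq B$ if $\pm A\preceq B$. Implied constants never depend on $n$ or on the capacities. Our arguments add polynomially many such relations and nest only a bounded number of products, so the sizes remain polynomial.

**Lemma 2** *Let $W$ have rank at most $r=n^{O(1)}$ and entries in $[-\omega,\omega]$. Then $|W|\preceq r\omega$. Moreover, $|A|\preceq B$ implies $|WA|\preceq r\omega B$.*

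*Proof* Among the rows of $W$, choose a basis of the row space of maximum volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Thus $W=\omega\sum_{l=1}^r\alpha_l(v)\beta_l(\pi)$ with $|\alpha_l|,|\beta_l|\le1$. The two claims follow from the identities

$$
\begin{aligned}
2(1\pm\alpha\beta)&=(1+\alpha)(1\pm\beta)+(1-\alpha)(1\mp\beta),\\
2(r\omega B\pm WA)&=(r\omega+W)(B\pm A)+(r\omega-W)(B\mp A).
\end{aligned}
$$

□

Define $N_b:=\sum_{i\ne j}|b_ib_j|N_{ij}$. Applying Lemma 2 with $A=B=N_{ij}$ gives the following.

**Corollary 1** *If each $K_{ij}$ has rank $n^{O(1)}$ and entries of absolute value at most $\lambda|b_ib_j|$, then $\big|\sum_{i\ne j}N_{ij}K_{ij}\big|\preceq n^{O(1)}\lambda N_b$.*

## 4 Formulations from cube laws

In this section, $f$ is concave on $[0,1]$ and analytic on an open interval $I\supset[0,1]$. It has a cube law $P$ satisfying (4), and $P$ is multilinear in the linear case. We assume that $f$ is not affine, since otherwise $E[F]=0$.

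We first reduce to flows that vary in a short interval, where we split $f$ into a Taylor polynomial and a remainder. The slack matrix of the polynomial has a factorization with a positive margin. The cube law then allows this margin to absorb the remainder exactly.

### 4.1 Reduction to a single scale

**Lemma 3** *Let $u\ge0$ with $\sum_iu_i\le1$, and let $\theta>0$. Put $\bar u_i:=\theta\lfloor u_i/\theta\rfloor$ and $a:=u-\bar u$. On each nonempty set of rows $\{v:\bar u^\top v=w\}$,*

$$
E[f(u^\top v)]\succeq E[f(w+a^\top v)] .
$$

*Proof* Both affine functions map the cube into $[0,1]$, since $w\le\sum_i\bar u_i$. They agree on the given rows, so (H3) applies with $H_i=\bar u_i\,f[u^\top v',\,w+a^\top v']$. By concavity, $H_i$ is nonincreasing in $v'$. Hence $-\Delta_jH_i$ is nonnegative and depends only on $\pi$. □

The curvature of $f$ may vanish at isolated points, and the cube law may degenerate at such points too. We therefore group the rows by their distance from a given point. Let

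$$
\|y\|:=\sum_{i=0}^n|a_i|,\qquad \Lambda:=2(n+2)!,\qquad R_\delta:=\{v\in\mathbb B^n:\delta\le|y(v)|<2\delta\},
$$

where $\delta$ ranges over the integer powers of two.

**Lemma 4** *Suppose that $a_i\ge0$ for $i\in[n]$. Only $O(n^2\log n)$ of the sets $R_\delta$ are nonempty. For each $\delta$ there is an affine function $s$ with*

$$
s=y\ \text{ on }R_\delta,\qquad \|s\|\le\min\{\|y\|,\Lambda\delta\},\qquad |b_i|\le\Lambda a_i\ \text{ for } i\in[n].
$$

*Proof* Consider the equations $s(v)=y(v)$ for all $v\in\mathbb B^n$ with $|y(v)|<2\delta$, and $b_i=a_i$ for all $i\in[n]$ with $a_i<2\delta$. This is a consistent system in $(b_0,b)$. Its matrix has entries $0$ and $1$, and its right-hand sides are at most $2\delta$ in absolute value. By Cramer's rule, a basic solution satisfies $\|s\|\le\Lambda\delta$, and hence $|b_i|\le\Lambda a_i$ for all $i\in[n]$. Use this solution if $\|y\|>\Lambda\delta$, and use $s=y$ otherwise.

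The basic solution agrees with $y$ on the affine hull of $\{v\in\mathbb B^n:|y(v)|<2\delta\}$. Every binary point of that hull therefore has $|y|\le\Lambda\delta$. If $\delta'>\Lambda\delta$ and $R_{\delta'}\neq\emptyset$, the corresponding hull for $\delta'$ must have larger dimension. This leaves $O(n\log\Lambda)$ nonempty sets. □

### 4.2 Absorbing the Taylor remainder

Put $D:=n^2$. For $w\in I$, write $f(w+\xi)=g_w(\xi)+h_w(\xi)$, where $g_w$ is the Taylor polynomial of degree $D$. For $w$ in a compact subset of $I$, Cauchy's estimates give a constant $C$ such that

$$
|h_w(\xi)|,\ |h_w'(\xi)|,\ |h_w''(\xi)|\le(C|\xi|)^{D-1}\qquad\text{for } |\xi|\le 1/(2C). \tag{7}
$$

Given a scale $0<\delta\le1$, call a quantity *moderate* if it is at most $(\Lambda/\delta)^{O(1)}$. Call it *negligible* if, for each fixed $K$, it is at most $(\delta/\Lambda)^K$ once $n$ is large. All constants and thresholds are independent of $\delta$. Polynomials in $n$ are moderate, and a moderate multiple of a negligible quantity is negligible.

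The next result is the only step that uses the cube law. It is proved in the Appendix.

**Proposition 3** *For every $\sigma\in[0,1]$ there is $\eta>0$ with the following property. If $0<\delta\le1$ and $\|s\|\le\min\{\eta,\Lambda\delta\}$, then on the rows with $|s(v)|\ge\delta$,*

$$
\big|E[h_\sigma(s)]\big|\preceq\lambda N_b\qquad\text{with }\lambda\text{ negligible.}
$$

**Theorem 2** *Under the assumptions of this section, $E[f(u^\top v)]\succeq0$ for all $u\ge0$ with $\sum_iu_i\le1$.*

*Proof* We may assume that $n$ is large. It suffices to prove the following local statement. For every $\sigma\in[0,1]$ there is $\eta=\eta_\sigma\in(0,1]$ such that

$$
E[f(\sigma+y)]\succeq0\quad\text{whenever } a_1,\dots,a_n\ge0,\ \ \|y\|\le\eta,\ \ \sigma+y([0,1]^n)\subseteq[0,1]. \tag{8}
$$

Indeed, finitely many intervals $(\sigma-\eta_\sigma/2,\sigma+\eta_\sigma/2)$ cover $[0,1]$. Apply Lemma 3 with $\theta=\min_\sigma\eta_\sigma/(2n)$, the minimum being over this finite cover. There are $O(n)$ values of $w$, and for each of them $w+a^\top v$ has the form $\sigma+y$ in (8).

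Fix $\sigma$, and write $g=g_\sigma$ and $h=h_\sigma$. Let $m\ge0$ be the order to which $f''$ vanishes at $\sigma$. Choose $\eta\le1/(2C)$ small enough for Proposition 3. After decreasing $\eta$, there is a constant $\gamma_0>0$ such that, for large $n$,

$$
-g''(\xi)\ge\gamma_0|\xi|^m,\qquad |g'''(\xi)|=O\big(|\xi|^{\max\{m-1,0\}}\big) \tag{9}
$$

whenever $|\xi|\le\eta$ and $\sigma+\xi\in[0,1]$.

On the rows with $y(v)=0$, apply (H2) to $f(\sigma+y)$. The matrices $-\Delta_jH_i$ are nonnegative and independent of $v$, so (8) holds on these rows. By Lemma 4, it remains to treat one set $R_\delta$. With $s$ as in that lemma, we split

$$
E[f(\sigma+y)]=E[g(y)]+E[h(y)-h(s)]+E[h(s)]. \tag{10}
$$

We compare each term with the matrix

$$
M:=\sum_{i\ne j}a_ia_j\,\omega_j^m\,N_{ij},\qquad\text{where }\ \omega_j:=\max\{\delta,|y(\pi_j^-)|,|y(\pi_j^+)|\}.
$$

Note that $\omega_j$ depends only on $\pi$.

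*The first term.* By (H2), $E[g(y)]=\sum_{i\ne j}a_ia_j\kappa_jN_{ij}$, where $\kappa_j:=-g[y(v),y(\pi_j^-),y(\pi_j^+)]$. The Hermite–Genocchi formula expresses $2\kappa_j$ as the average of $-g''$ over convex combinations of the three nodes, with uniformly distributed weights.

With probability $1/16$, a specified node of largest absolute value has weight at least $3/4$. The combination then has absolute value at least $\omega_j/2$. By (9), there is a constant $\gamma>0$ with $\kappa_j\ge3\gamma\omega_j^m$ on $R_\delta$. The same formula and (9) show that the derivative of $\kappa_j$ in its first node is $O(\omega_j^m/\delta)$.

We can therefore split $R_\delta$ into $O(D)$ parts, according to the value of $y$, so that $\kappa_j$ varies by at most $\gamma\omega_j^m/D$ within each part and column. Fix a part and a row $v^*$ in it. The matrix

$$
W_j(v,\pi):=\big(\kappa_j(v,\pi)-\kappa_j(v^*,\pi)\big)/\omega_j^m
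$$

has entries in $[-\gamma/D,\gamma/D]$. Its columns are polynomials of degree less than $D$ in $y(v)$, so its rank is at most $D$. Lemma 2 gives $W_j\succeq-\gamma$, and hence $\kappa_j\succeq2\gamma\omega_j^m$. Thus $E[g(y)]\succeq2\gamma M$.

*The second term.* Apply (H3). All nodes that occur in $\Delta_jH_i$ have absolute value at most $\min\{\eta,\Lambda\omega_j\}$. On that range, (7) gives $|h''|\le2^{m+1-D}(C\Lambda\omega_j)^m$. Consequently

$$
|\Delta_jH_i|\le\tfrac12|a_i-b_i|\,(a_j+|b_j|)\sup|h''|\le2\Lambda^2a_ia_j\,2^{m+1-D}(C\Lambda\omega_j)^m .
$$

Since $\log\Lambda=o(D)$, this is at most $\gamma a_ia_j\omega_j^m$ for large $n$. Both this bound and $\Delta_jH_i$ depend only on $\pi$. Thus $E[h(y)-h(s)]\succeq-\gamma M$.

*The third term.* Proposition 3 gives $E[h(s)]\succeq-\lambda N_b$. As $\lambda$ is negligible,

$$
\lambda|b_ib_j|\le\lambda\Lambda^2a_ia_j\le\gamma\delta^ma_ia_j .
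$$

Thus $E[h(s)]\succeq-\gamma M$. Adding the three bounds in (10) proves (8). □

## 5 Cube laws from formulations

A small formulation determines exponentially many values of $f$ from few coefficients, so these values must be related. In the linear case the dependence is rational, and the next lemma makes the relation multilinear.

**Lemma 5** *For $T\subseteq[k]$, let $p_T$ and $q_T$ be polynomials of degree at most $d$ in $\ell$ variables, over $\mathbb R$ or $\mathbb C$. If $(2^kd+1)^\ell<2^{2^k}$, then some nonzero multilinear polynomial over the same field vanishes at $(p_T/q_T)_T$ wherever all $q_T$ are nonzero.*

*Proof* Form the $2^{2^k}$ products that contain one of $p_T,q_T$ for each $T$. They have degree at most $2^kd$, so they lie in a space of dimension at most $(2^kd+1)^\ell$. Divide a linear dependence among them by $\prod_Tq_T$. □

**Theorem 3** *Let $f$ be concave on $[0,1]$ and analytic on $(0,1)$. The following hold for all $u$ outside a set of measure zero.*

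*(i) If $f$ has no multilinear cube law, every linear extended formulation of $\operatorname{conv}X_f(u)$ has size $\Omega(2^{n/2}/\sqrt n)$.*

*(ii) If $f$ has no cube law, every semidefinite extended formulation of $\operatorname{conv}X_f(u)$ has size $\Omega(2^{n/4})$.*

*Proof* A formulation of size $r$ also represents the projection of the hull onto $(v,t_0)$. This projection is full-dimensional, so all equations can be eliminated by solving for auxiliary variables. We may then delete auxiliary variables until their coefficient vectors, or matrices, are linearly independent. After padding with zeros, the formulation is specified by $\ell=r(r+n+2)$ real numbers in the linear case, and by $\ell=O(r^2(r^2+n))$ real numbers in the semidefinite case.

Put $k=n-1$. For $T\subseteq[k]$, fix $v$ to the indicator vector of $T\cup\{n\}$ and minimize $t_0$. The optimal value is

$$
\phi_T(u):=f\Big(u_n+\sum_{i\in T}u_i\Big).
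$$

These are the values of $f$ on a cube.

In the linear case, each optimal value is attained by a basic dual solution. By Cramer's rule, it is a ratio of polynomials of degree at most $r+1$ in the $\ell$ coefficients. There are finitely many ways to choose a basis for every $T$. If $r\le2^{n/2}/(4\sqrt n)$ and $n$ is large, Lemma 5 applies to each choice. Hence $(\phi_T(u))_T$ is a zero of one of finitely many nonzero multilinear polynomials, which do not depend on $u$.

In the semidefinite case, the vector of optimal values is a semialgebraic function of the $\ell$ coefficients, on the set where all these values are finite. Its image has dimension at most $\ell$. If $\ell<2^k$, the image lies in the zero set of a nonzero polynomial [6, Sect. 2.8]. This applies for large $n$ whenever $r$ is at most a sufficiently small constant times $2^{n/4}$.

In either case, let $P$ be one of the polynomials obtained. The function $u\mapsto P((\phi_T(u))_T)$ is analytic on the open simplex of capacities. It is not identically zero, since otherwise $P$ would be a cube law of the excluded kind. Its zero set therefore has measure zero. □

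This completes the proof of Theorem 1.

## 6 Application to specific functions and to trees

### 6.1 Testing for cube laws

Let $\mathcal E$ be the field generated over $\mathbb C$ by $x$ and all functions $e^{p(x)}$, where $p$ is a complex polynomial.

**Proposition 4** *Let $f$ be real analytic on $(0,1)$.*

*(a) If $f\in\mathcal E$, then $f$ has a multilinear cube law. If $f$ is algebraic over $\mathcal E$, then $f$ has a cube law.*

*(b) If $f$ has a multilinear cube law, then $f$ extends to a meromorphic function on $\mathbb C$.*

*(c) Suppose that $f$ extends analytically to $(\beta,1)$, where $\beta\le0$, and from there along every path in a punctured disc around $\beta$. If this produces infinitely many branches, then $f$ has no cube law.*

*Proof* (a) For a polynomial $p$, we can write $p(w_T)=\sum_A\theta_A(w,c)$. The sum is over $A\subseteq T$ with $|A|\le\deg p$, and the polynomials $\theta_A$ do not depend on $T$. If $f\in\mathcal E$, all values $f(w_T)$ are therefore rational functions of degree $k^{O(1)}$ in $k^{O(1)}$ quantities of the form $w$, $c_i$ and $e^{\theta_A}$.

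For large $k$, Lemma 5 gives a multilinear relation on a dense set of cubes, and hence on all cubes. Its real or imaginary part is a law. If $f$ is only algebraic over $\mathcal E$, the $2^k$ functions $f(w_T)$ lie in a field of transcendence degree $k^{O(1)}$. They are thus algebraically dependent for large $k$.

(b) By (4), the law can be written as $f(w)=p(w,c)/q(w,c)$, where $p$ and $q$ are polynomials in the values $f(w_T)$ with $T\ne\emptyset$. Suppose that $f$ is meromorphic on a disc centered at $1/2$. The identity persists for complex cubes in that disc.

Let $w^*$ be a boundary point. The vectors $c$ that place all other vertices of $(w^*,c)$ inside the disc form a nonempty open set. For some such $c$, the function $q(\cdot,c)$ is not identically zero near $w^*$. Then $p/q$ continues $f$ meromorphically across $w^*$. Since $w^*$ was arbitrary, no disc of finite radius is maximal.

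(c) Suppose that $P$ is a law satisfying (4). Fix $c$ with small positive entries, and let $w$ circle $\beta$ at a sufficiently small distance. The values $f(w_T)$ with $T\neq\emptyset$ return to themselves. Every branch of $f(w)$ is therefore a root of the univariate polynomial $P(\,\cdot\,,(f(w_T))_{T\ne\emptyset})$ over the field of meromorphic germs in $w$. This polynomial has infinitely many roots, so it is zero. Hence $q(\cdot,c)=0$ for an open set of $c$, contrary to (4). □

The power functions used to model economies of scale are not analytic at $0$. They can still be classified by scaling.

**Corollary 2** *Let $f(x)=x^p$ with $0<p<1$. Then $\mathrm{lp}_f(n)=\Omega(2^{n/2}/\sqrt n)$. Moreover, $\mathrm{sdp}_f(n)$ is polynomially bounded if $p$ is rational, and is $\Omega(2^{n/4})$ otherwise.*

*Proof* The lower bounds follow from Theorem 3 and Proposition 4(b),(c).

Let $p$ be rational. The row $v=0$ of $E[F]$ vanishes. By Lemma 4 with $y=u^\top v$, the other rows lie in polynomially many sets $R_\delta$. On $R_\delta$, apply Lemma 3 with $\theta=\delta/(2n)$. There are $O(n)$ values of $w$, all at least $\delta/2$, so the proof of that lemma does not use a derivative at $0$. Finally,

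$$
(w+a^\top v)^p=w^p(1+a^\top v/w)^p\qquad\text{with}\qquad\sum_ia_i/w\le1 .
$$

Theorem 2 applies to $(1+x)^p-1$ by Proposition 4(a). □

Table 1 collects some consequences. All three combinations allowed by Theorem 1 occur.

**Table 1** Worst-case size of exact formulations of $\operatorname{conv}X_f(u)$

| Cost function on $[0,1]$ | Linear | Semidefinite |
|---|---|---|
| Concave rational functions, $1-e^{-x}$, $\tanh x$, $\sin x$, $xe^{-x^2}$ | Polynomial | Polynomial |
| $\sqrt{1+x}-1$, $\sqrt{2-e^{-x}}-1$, $x^p$ for rational $p\in(0,1)$ | Exponential | Polynomial |
| $\log(1+x)$, $-x\log x$, $x^p$ for irrational $p\in(0,1)$ | Exponential | Exponential |

### 6.2 Trees of merging nodes

Consider a tree whose arcs point toward the root, with flow conserved except at the leaves and the root. The leaf arcs have capacities that sum to at most $1$. The capacity of any other arc is the total capacity of the leaf arcs that feed it. Each arc has an indicator variable and a concave constraint as in (1).

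**Corollary 3** *Let the arc costs come from a fixed finite list of concave functions that are analytic on $[0,1]$ and vanish at $0$. The hulls of all such tree models have linear formulations of polynomial size if and only if every function in the list has a multilinear cube law. They have semidefinite formulations of polynomial size if and only if every function in the list has a cube law.*

*Proof* Necessity follows from Theorem 1, since (1) is such a model. For sufficiency, let $v$ be the vector of scaled leaf flows. Every arc flow is a nonnegative linear function of $v$. The convex combination in the proof of Proposition 1 depends only on $v$, so it works for all arcs at once. The hull is thus described by the flow equations, the analogues of (2), and one family (3) for each arc. Theorem 2 applies to each family. □

## 7 Conclusion

For a merging node with an analytic concave cost, the size of the exact convex hull is decided by a functional equation. Multilinear cube laws correspond to small linear formulations, and general cube laws correspond to small semidefinite formulations. There is no intermediate growth.

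Three questions remain open. We do not have an explicit list of all functions with a cube law. We do not know whether the formulations can be constructed in polynomial time, or what the best exponent is for a given $f$. Our lower bounds concern exact hulls at almost all real capacities, and we do not know whether they hold, for every function without a law, at capacities of polynomial encoding length.

## Appendix: Proof of Proposition 3

We use the cube law recursively to relate $f(\sigma+s(v))$ to functions of boundedly many coordinates. This gives a system of equations for the slack matrices of the Taylor remainders. The linear and semidefinite cases differ only in how the quadratic terms of this system are controlled. Throughout, $\lambda$ denotes a negligible quantity that may change from line to line.

**Choosing the cubes.** The function $q$ in (4) is analytic on the open convex set of cubes with vertices in $I$. Call $w\in I$ *regular* if $q(w,\cdot)$ is not identically zero. For any $w_0\in I$ we can write $q=(w-w_0)^\mu\tilde q$, where $\tilde q$ is analytic and $\tilde q(w_0,\cdot)\not\equiv0$. Hence the points that are not regular are isolated.

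Take this factorization at $w_0=\sigma$, which fixes $\mu\ge0$. Choose $c^*$ so that $\tilde q(\sigma,c^*)\ne0$ and all vertices of $(\sigma,c^*)$ with $T\neq\emptyset$ are regular. The second condition excludes only countably many hyperplanes. Let $J\subset I$ be a finite union of nondegenerate compact intervals of regular points that contains these vertices.

For $w\in J$, the vectors $c$ with $w_T\in\operatorname{int}J$ for all $T\ne\emptyset$ form a nonempty open set. Since $w$ is regular, one of them has $q(w,c)\ne0$, and the same vector works in a neighborhood of $w$. By compactness, we can select such a vector $c(w)$ from a finite set, with $|q(w,c(w))|$ bounded away from zero on $J$.

**The recursion tree.** For $U\subseteq\{0,\dots,n\}$, let $s_U(v):=\sum_{i\in U}b_iv_i$, where $v_0:=1$. The nodes of the tree are labeled by pairs $(w,U)$, and the root has the label $(\sigma,\{0,\dots,n\})$. A node with $|U|<k$ is a leaf.

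At any other node $\nu=(w,U)$, split $U$ into blocks $U_1,\dots,U_k$ whose sizes differ by at most one. Use the cube $(w,c)$, with $c=c^*$ at the root and $c=c(w)$ elsewhere, and define

$$
\nu_T:=\Big(w_T,\ U\setminus\bigcup_{i\in T}U_i\Big)\qquad\text{for }T\subseteq[k].
$$

Then $\nu_\emptyset=\nu$, and the other $\nu_T$ are the children of $\nu$. A child has at most $(1-\frac1{2k})|U|$ indices. The tree therefore has depth $O(\log n)$ and $n^{O(1)}$ nodes.

For $\nu=(w,U)$, put

$$
Y_\nu:=f(w+s_U),\qquad Z_\nu:=h_w(s_U),\qquad E_\nu:=E[Z_\nu].
$$

We must bound $E_\nu$ at the root.

At an inner node, write $Y=(Y_{\nu_T})_T$. The arguments of $f$ in $Y$ are the vertices of the cube with base $w+s_U(v)$ and edges $c_i-s_{U_i}(v)$. If $\eta$ is small, then $P(Y)=0$ on $[0,1]^n$. Moreover, there is a constant $\gamma>0$ such that, on the rows with $|s(v)|\ge\delta$,

$$
|\partial_\emptyset P(Y)|\ge\gamma\delta^\mu\ \text{ at the root},\qquad |\partial_\emptyset P(Y)|\ge\gamma\ \text{ at the other inner nodes}. \tag{11}
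$$

Take $C$ in (7) for the compact set $J\cup\{\sigma\}$, and assume that $\eta\le\min\{1,1/(2C)\}$. The number $\varepsilon:=(C\|s\|)^{D-1}$ is negligible. Indeed, $\varepsilon\le2^{K+1-D}(C\Lambda\delta)^K$ for each fixed $K$ and large $n$, and $\log\Lambda=o(D)$. Viewing $E_\nu=Z_\nu-L_\pi Z_\nu$ as a function of $v\in[0,1]^n$, we obtain from (7) that

$$
|E_\nu|\le3\varepsilon,\qquad|\partial_iE_\nu|\le2\varepsilon|b_i|,\qquad|\partial_i\partial_jE_\nu|\le\varepsilon|b_ib_j|. \tag{12}
$$

The functions $Y_\nu$ satisfy the same bounds with a constant in place of $\varepsilon$.

**Lemma 6** *For every node $\nu$, on the rows with $|s(v)|\ge\delta$,*

$$
E_\nu=A_\nu+\sum_{\nu',\nu''}W_{\nu\nu'\nu''}\,E_{\nu'}E_{\nu''}, \tag{13}
$$

*where $|A_\nu|\preceq\lambda N_b$, and each $W_{\nu\nu'\nu''}$ has rank $n^{O(1)}$ and moderate entries.*

*Proof* At a leaf, $Z_\nu$ depends on fewer than $k$ coordinates. The matrices $\Delta_jH_i$ from (H1) thus have rank at most $2^k$. By (12) and Corollary 1, $|E_\nu|\preceq\lambda N_b$.

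At an inner node, write $E=(E_{\nu_T})_T$ and consider

$$
\Psi_\nu(v,\pi):=P\big(Y(v)-E(v,\pi)\big).
$$

For fixed $\pi$, this function of $v$ has three properties.

First, it vanishes on the chain of $\pi$, where $E=0$. Therefore $L_\pi\Psi_\nu(\cdot,\pi)=0$.

Second, $|\partial_i\partial_j\Psi_\nu|=O(\varepsilon|b_ib_j|)$. This follows from (12), because $\Psi_\nu=P(Y-E)-P(Y)$ and every monomial of this difference contains a factor from $E$.

Third, it lies in a space of polynomial dimension that does not depend on $\pi$. Let $d=\deg P$. Let $\mathcal V$ be spanned by the products of a polynomial of degree at most $dD$ in $s_{U_1},\dots,s_{U_k}$ with a polynomial of degree at most $d$ in $v$. Each component of $Y-E$ is a Taylor polynomial in a sum of some of the $s_{U_i}$, plus the affine function $L_\pi Z_{\nu_T}$. Hence $\Psi_\nu(\cdot,\pi)\in\mathcal V$, and $\dim\mathcal V\le(dD+1)^k(n+1)^d$.

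Apply Lemma 1 with (H1) to $\Psi_\nu(\cdot,\pi)$, separately for each column $\pi$. By the first property, this writes $\Psi_\nu=\sum_{i\ne j}N_{ij}K_{ij}$. By the second, the entries of $K_{ij}$ are $O(\varepsilon|b_ib_j|)$. The space $\mathcal V$ is closed under differentiation and under the substitutions $v\mapsto\tau v+(1-\tau)v'$, so all columns of $K_{ij}$ lie in $\mathcal V$. Corollary 1 gives $|\Psi_\nu|\preceq\lambda N_b$.

Now expand $P$ at $Y$:

$$
\Psi_\nu=-\sum_T\partial_TP(Y)\,E_{\nu_T}+\sum_{T,T'}W_{TT'}\,E_{\nu_T}E_{\nu_{T'}} .
$$

Each $W_{TT'}$ is a fixed polynomial in $Y$ and $E$, so it has bounded entries and rank $n^{O(1)}$. Solve this equation for $E_{\nu_\emptyset}$ and substitute down the tree.

The multiplier of each resulting term depends only on $v$. It is a product of $O(\log n)$ factors along a path of the tree. By (11), these factors are bounded, except for at most one factor of size $O(\delta^{-\mu})$. The multipliers therefore have rank one and moderate entries. Collect the terms containing a matrix $\Psi_{\nu'}$, and the linear terms at the leaves, into $A_\nu$. One application of Lemma 2 to each such term proves (13). □

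**Lemma 7** *For all nodes $\nu'$ and $\nu''$, $|E_{\nu'}E_{\nu''}|\preceq\lambda N_b$ on the rows with $|s(v)|\ge\delta$.*

*Proof in the semidefinite case* Let $\Sigma:=\sum_\nu E_\nu^2$. The matrices $\Sigma$ and $\Sigma\pm E_{\nu'}E_{\nu''}$ are sums of polynomially many squares of matrices of rank $O(n)$. Thus $\Sigma\succeq0$ and $|E_{\nu'}E_{\nu''}|\preceq\Sigma$.

Multiply (13) by $E_\nu$ and sum over $\nu$:

$$
\Sigma=\sum_\nu E_\nu A_\nu+\sum_{\nu,\nu',\nu''}\big(E_\nu W_{\nu\nu'\nu''}\big)E_{\nu'}E_{\nu''}.
$$

By (12), the matrices $E_\nu$ and $E_\nu W_{\nu\nu'\nu''}$ have negligible entries, and their ranks are polynomial. For large $n$, Lemma 2 therefore gives $\Sigma\preceq\lambda N_b+\frac12\Sigma$. This is the relation $\Sigma\preceq2\lambda N_b$, and the claim follows.

*Proof in the linear case* The matrix $E_{\nu'}$ has polynomial rank and negligible entries. By Lemma 2, it suffices to show that $|E_\nu|\preceq\Gamma N_b$ for every $\nu$, with $\Gamma$ moderate.

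We have $E_\nu=E[Y_\nu]-E[g_w(s_U)]$. The second matrix has such a bound by (H2) and Corollary 1, since $g_w$ has degree at most $D$ and a bounded second derivative.

For the first matrix, we construct a solution $H^\nu_i$ of (5) for $Y_\nu$, starting with (H1) at the leaves. At an inner node, pass from $P(Y(v))=0$ to $P(Y(v'))=0$ by changing one variable at a time, beginning with $T=\emptyset$. Since $P$ is multilinear, this gives

$$
\sum_T\big(Y_{\nu_T}(v)-Y_{\nu_T}(v')\big)\,P_T(v,v')=0 .
$$

Here $P_T$ is $\partial_TP$, evaluated with the earlier variables at $v'$ and the later ones at $v$. In particular, $P_\emptyset=\partial_\emptyset P(Y(v))$ depends only on $v$. We may therefore take

$$
H_i^\nu:=-\frac1{P_\emptyset}\sum_{T\ne\emptyset}P_T\,H_i^{\nu_T}.
$$

As a matrix in $(v,v')$, each $P_T$ has bounded rank and bounded entries. It changes by $O(|b_j|)$ when $v_j'$ is flipped. Division by $P_\emptyset$ does not change the rank. Hence the rank of $H_i^\nu$ grows by a constant factor at each level.

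By (11), the same is true of the least $\Gamma$ for which $|H_i^\nu|\le\Gamma|b_i|$ and $|\Delta_jH_i^\nu|\le\Gamma|b_ib_j|$ for all $i\neq j$, apart from an additional factor $\delta^{-\mu}$ at the root. After $O(\log n)$ levels, the rank is polynomial and $\Gamma$ is moderate. Lemma 1 and Corollary 1 give the required bound on $E[Y_\nu]$. □

*Proof of Proposition 3* At the root, $E_\nu=E[h_\sigma(s)]$. By Lemmas 2 and 7, each quadratic term in (13) is bounded, in the sense of $\preceq$, by a negligible multiple of $N_b$. There are polynomially many such terms, and $A_\nu$ satisfies the same bound. □
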